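# RELAXED AVERAGED ALTERNATING REFLECTIONS FOR TWO PROX-REGULAR SETS: VARIABLE RELAXATION AND OPTIMAL LOCAL RATES UNDER A ŁOJASIEWICZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luke proved local weak convergence of the Relaxed Averaged Alternating Reflections (RAAR) algorithm for a convex set and a prox-regular set, assuming that the fixed point mapping is locally firmly nonexpansive. He conjectured that this assumption can be removed. We show that it cannot simply be deleted, even for a plane and a smooth surface in $\mathbb R^3$. We then replace it by a Kurdyka–Łojasiewicz inequality and explicit curvature conditions, the latter being void at intersection points. For two prox-regular sets in a Hilbert space we obtain local strong convergence of the shadows to a local best approximation pair, while the relaxation parameter moves arbitrarily in a compact subinterval of $]0,1[$. Near an intersection point with Łojasiewicz exponent $\theta\in\,]0,1[$, the parameter of the exact algorithm may also tend to one. Suitable schedules improve the decay of the gap from $O(n^{-1/(2\theta)})$ to $O(n^{-1/\theta})$ for $\theta\le1/2$, and to $O(n^{-2/(4\theta-1)})$ for $\theta\ge1/2$. No choice of parameters in $[0,1]$ achieves better exponents on this class of problems.

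**Keywords:** best approximation pair, prox-regular, inconsistent feasibility, relaxed averaged alternating reflections, Łojasiewicz inequality, acceleration.

**AMS subject classifications.** 90C26, 49M27, 49J53, 65K05

## 1. Introduction

The RAAR algorithm [12] seeks a common point of two closed sets $A$ and $B$, or a pair of locally nearest points when the sets do not meet. It iterates the mappings

$$V_\beta:=\tfrac\beta2(R_AR_B+I)+(1-\beta)P_B,\qquad 0<\beta<1,$$

with a parameter $\beta=\beta_n$ that may change at every step. The main nonconvex result of Luke [13, Theorem 3.12] gives weak convergence when $A$ is convex and $B$ is prox-regular. It assumes that one mapping $V_\beta$ is firmly nonexpansive near a fixed point, that the iterates stay near that point, and that certain difference sets are prox-regular. It also assumes that the errors and the numbers $|\beta_n-\beta|\,|(P_A-I)R_Bx_n|$ are summable. It gives no rate. In [13, Section 4] it is conjectured that firm nonexpansiveness, the assumption on difference sets, and the convexity of $A$ are all unnecessary.

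Later work mostly concerns a fixed parameter. Dao and Phan [9] prove local linear convergence at regular intersections. Luke and Martins [14] treat inconsistent problems under metric subregularity and super-regularity at a distance. Li and Pong [10] and Themelis and Patrinos [19] use merit functions for nonconvex Douglas–Rachford splitting. For convex $A$ their results apply to RAAR with its two proximal steps interchanged, at step sizes corresponding to $\beta<1/2$. Variable step sizes for monotone operators are studied in [11, 3] under summability conditions on their changes. For alternating projections, convergence under Łojasiewicz-type conditions is due to Noll and Rondepierre [17] and Noll [16]; see also [4]. In our notation, the rate in [17] for the iterates is $O(n^{-(1-\theta)/(2\theta)})$.

In Section 2 we derive an identity for the change in the distance between the two shadows $P_Bx_n$ and $P_AR_Bx_n$. This distance does not involve $\beta$, so it can serve as a merit function for all parameters at once. The main result of the section, Theorem 2.3, gives local strong convergence of the shadows for two prox-regular sets, with inexact steps and parameters that need not converge. It requires a Kurdyka–Łojasiewicz inequality and, if the gap is nonzero, curvature conditions. Examples show that neither requirement can be omitted. In particular, the conjecture on firm nonexpansiveness is false as stated.

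In Section 3 we let $\beta_n\to1$ near a possibly tangential intersection point with Łojasiewicz exponent $\theta$. Theorems 3.3 and 3.5 show that the best exponent of decay of the gap that any relaxation rule can guarantee for the exact algorithm is

$$\alpha(\theta):=\begin{cases}1/\theta,&0<\theta\le1/2,\\ 2/(4\theta-1),&1/2\le\theta<1.\end{cases}\tag{1.1}$$

For parameters bounded away from one the best exponent is $1/(2\theta)$. The value $1/\theta$ agrees with the rates of inertial methods for convex functions with power growth [2]. The idea that small negative curvature leaves room for acceleration appears, for gradient methods, in [7].

Our hypotheses and those of [13] are not nested. The theorem there covers convex pairs that satisfy no Łojasiewicz inequality, and its errors need only be summable, whereas ours need a nonincreasing summable majorant.

### 1.1. Basic Tools and Results

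Let $A$ and $B$ be nonempty closed subsets of a real Hilbert space $\mathcal H$. We write $P_C$ for the projection onto $C$, $R_C:=2P_C-I$ for the reflection, $N_C$ for the proximal normal cone, and $\mathbb B(x,R)$ for a closed ball. The set $C$ is *prox-regular* at $\bar c\in C$ [18] if there are $r,R>0$ such that

$$\langle\nu,c'-c\rangle\le\frac{|\nu|}{2r}|c'-c|^2\qquad\text{for } c,c'\in C\cap\mathbb B(\bar c,R),\ \nu\in N_C(c).\tag{1.2}$$

For $\bar\nu\in N_C(\bar c)$, let $\kappa(C,\bar c,\bar\nu)$ be the infimum of all $\kappa\ge0$ such that $2\langle\nu,c'-c\rangle\le\kappa|c'-c|^2$ whenever $c,c'\in C$ are near $\bar c$ and $\nu\in N_C(c)$ is near $\bar\nu$. This number is at most $|\bar\nu|/r$, and it vanishes for convex $C$.

Let $J(a,b):=\frac12|b-a|^2$ on $A\times B$ and $J:=+\infty$ elsewhere. A *local best approximation pair* is a local minimizer $(\bar a,\bar b)\in A\times B$ of $J$. The distance from the origin to the proximal subdifferential of $J$ is

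$$|\partial J|(a,b)=\big(\operatorname{dist}^2(b-a,N_A(a))+\operatorname{dist}^2(a-b,N_B(b))\big)^{1/2}.$$

Put $\bar J:=J(\bar a,\bar b)$. The *Kurdyka–Łojasiewicz (KL) inequality* holds at $(\bar a,\bar b)$ if

$$\varphi'(J(a,b)-\bar J)\,|\partial J|(a,b)\ge1\tag{1.3}$$

for all nearby $(a,b)\in A\times B$ with $J(a,b)>\bar J$. Here $\varphi$ is a continuous concave function on some interval $[0,t_0[$, with $\varphi(0)=0$ and a positive continuous derivative on $]0,t_0[$. In Euclidean space this inequality holds whenever $A$ and $B$ are definable in an o-minimal structure [4]. For subanalytic sets, in particular semialgebraic ones, $\varphi$ can be taken to be a multiple of a power [6].

We use two facts from [8, Chapter 1]. The second follows directly from the Borwein–Preiss variational principle as stated there.

**LEMMA 1.1** (proximal analysis in Hilbert space).

(i) *The points that have a projection onto a given nonempty closed set are dense.*

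(ii) *Let $f$ be proper, lower semicontinuous and bounded below. If $f(z_0)<\inf f+\Delta$ and $\lambda>0$, then $f$ has a proximal subgradient of norm at most $2\Delta/\lambda$ at some $z$ with $|z-z_0|<2\lambda$.*

**LEMMA 1.2** (projections near a normal segment). *Let $C$ be closed and $0<s_-\le s_+<s'$. Suppose that $\bar c\in P_C(\bar c+s'\bar\nu)$ and $s_+\kappa(C,\bar c,\bar\nu)<1$. Then $P_C$ is single-valued and Lipschitz on a neighborhood of the segment $\bar c+[s_-,s_+]\bar\nu$, and it equals $\bar c$ on the segment.*

*Proof.* Let $|x-\bar c-s\bar\nu|\le d$ with $s\in[s_-,s_+]$, and let $c\in P_Cx$. Then

$$|c-\bar c|^2\le2\langle x-\bar c,c-\bar c\rangle\le\frac{s_+}{s'}|c-\bar c|^2+2d|c-\bar c|.$$

Hence $|c-\bar c|=O(d)$, and the normal $(x-c)/s$ is within $O(d)$ of $\bar\nu$. For small $d$ there is thus $k<1$ with $2\langle x-c,c'-c\rangle\le k|c'-c|^2$ for any two such pairs $(x,c)$, $(x',c')$. Adding the symmetric inequality gives $(1-k)|c-c'|\le|x-x'|$. Existence of the projection follows from Lemma 1.1(i) and completeness. □

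**ALGORITHM 1.3** (inexact RAAR). *Choose $x_0\in\mathcal H$. For $n\ge0$ take $b_n\in P_Bx_n$ and $a_n\in P_A(2b_n-x_n)$, and set*

$$x_{n+1}=\beta_n(x_n+a_n-b_n)+(1-\beta_n)b_n+\varepsilon_n .$$

*The algorithm is called exact if all $\varepsilon_n$ vanish.*

Throughout we use the notation

$$u_n:=x_n-b_n\in N_B(b_n),\qquad v_n:=2b_n-x_n-a_n\in N_A(a_n),$$
$$g_n:=b_n-a_n,\qquad p_n:=b_{n+1}-b_n,\qquad q_n:=a_{n+1}-a_n.$$

Within one step we omit the index $n$ and mark the index $n+1$ by a plus sign. Thus

$$g=u+v,\qquad x^+=b-\beta v+\varepsilon,\qquad u^+=-p-\beta v+\varepsilon.\tag{1.4}$$

**Example 1.4** (a subspace and a graph). Let $h:X\to Y$ be a smooth map between Euclidean spaces, $A=X\times\{0\}$ and $B=\operatorname{gph}h$. By (1.4), exact iterates have the form $x_n=(\xi_{n-1},z_n)$ and $b_n=(\xi_n,h_n)$, where $h_n:=h(\xi_n)$. With $\zeta_n:=h_n-z_n$ we have

$$\xi_{n-1}-\xi_n=Dh(\xi_n)^*\zeta_n,\qquad v_n=(0,h_n+\zeta_n),\qquad z_{n+1}=(1-\beta_n)h_n-\beta_n\zeta_n.\tag{1.5}$$

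The first equation is the optimality condition for the projection onto $B$. □

In estimates below, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

## 2. Analysis for Parameters Bounded Away from One

### 2.1. The gap between the shadows

Given $\sigma_0>0$ and $\beta_n\in\,]0,1[$, define

$$\sigma_{n+1}:=\beta_n(1+\sigma_n),\qquad y_n:=\frac{v_n}{1+\sigma_n},\qquad e_n:=y_n-g_n.$$

For constant $\beta$, the numbers $\sigma_n$ tend to $\beta/(1-\beta)$. This is the factor multiplying the gap vector in the description of the fixed points in [13].

**LEMMA 2.1** (gap identity). *Every step of Algorithm 1.3 satisfies $|g|^2-|g^+|^2=D+2\langle\varepsilon,q-p/\beta\rangle$, where*

$$D:=|p-q|^2+\frac{2(1-\beta)}\beta|p|^2+2\langle u^+/\beta-u,p\rangle+2\langle v^+-\beta v,q\rangle.\tag{2.1}$$

*Moreover,*

$$u=-\sigma y-e,\qquad e^+=p-\sigma^+(y^+-y)-\varepsilon,\qquad e-e^+=p-q-(y^+-y),\tag{2.2}$$

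$$|\partial J|(a,b)\le(2+1/\sigma)|e|.\tag{2.3}$$

*Proof.* Since $g^+-g=p-q$,

$$|g|^2-|g^+|^2=-2\langle g,p\rangle+2\langle g^+,q\rangle-|p|^2+|q|^2.$$

By (1.4), $g=u-(u^++p-\varepsilon)/\beta$ and $g^+=v^+-\beta v-p+\varepsilon$. Substitution gives the identity.

The first and third equations in (2.2) follow from the definitions. The second follows by comparing $u^+=-\sigma^+y^+-e^+$ with (1.4), because $\beta v=\sigma^+y$. Finally, $y\in N_A(a)$ and $u/\sigma\in N_B(b)$ satisfy $y-g=e$ and $u/\sigma+g=-(1+1/\sigma)e$. This gives (2.3). □

### 2.2. Convergence to local best approximation pairs

Let $(\bar a,\bar b)$ be a local best approximation pair, with $A$ prox-regular at $\bar a$ and $B$ prox-regular at $\bar b$. Fix $0<\beta_-\le\beta_+<1$ and put

$$\bar g:=\bar b-\bar a,\qquad\tau_-:=\frac{\beta_-}{1-\beta_-},\qquad\tau:=\frac{\beta_+}{1-\beta_+},\qquad\Sigma:=\bar b-[\tau_-,\tau]\,\bar g,$$
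$$\kappa_A:=\kappa(A,\bar a,\bar g),\qquad\kappa_B:=\kappa(B,\bar b,-\bar g).$$

**ASSUMPTION 2.2** (curvature). *For some $\tau'>\tau$ we have $\bar b\in P_B(\bar b-\tau'\bar g)$ and $\bar a\in P_A(\bar b+\tau'\bar g)$. In addition $\tau\kappa_B<1$, and one of the following holds.*

(a) *The numbers $k_A:=(1+2\tau)\kappa_A$ and $k_B:=(1+2\tau)\kappa_B$ satisfy $k_A<1$ and $k_B+k_A/(1-k_A)<2/\tau$.*

(b) *$\mathcal H$ is Euclidean, $A$ is affine, $B$ is a $C^2$ manifold near $\bar b$, and $\tau^2\kappa_B<1$.*

If $\bar g=0$, the assumption holds for every $\beta_+<1$. If $A$ is convex, it holds for all sufficiently small $\beta_+$.

**THEOREM 2.3** (inexact RAAR for two prox-regular sets, arbitrary $\beta_n$). *Suppose that Assumption 2.2 and the KL inequality hold at $(\bar a,\bar b)$. For every $\rho>0$ there is $\delta>0$ with the following property. Let $\operatorname{dist}(x_0,\Sigma)\le\delta$, let $\{\beta_n\}$ be any sequence in $[\beta_-,\beta_+]$, and let $|\varepsilon_n|\le\delta_n$, where $\{\delta_n\}$ is positive and nonincreasing with $\sum_n\delta_n\le\delta$. Then:*

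(i) *all projections in Algorithm 1.3 exist and are unique, and $\operatorname{dist}(x_n,\Sigma)\le\rho$ for all $n$;*

(ii) *$\sum_n(|p_n|+|q_n|)<\infty$, and $(a_n,b_n)$ converges strongly to a local best approximation pair $(a_*,b_*)$ with $|b_*-a_*|=|\bar g|$;*

(iii) *$x_n-b_*+\sigma_n(b_*-a_*)\to0$. In particular, if $\beta_n\to\beta$, then $x_n$ converges strongly to a fixed point of $V_\beta$. If $\bar g=0$, then $x_n$ converges strongly to a point of $A\cap B$ whether or not $\beta_n$ converges.*

*Proof.* We may decrease $\rho$, and we take $\delta\le\rho$. Choose $\sigma_0\in[\tau_-,\tau]$ with $|x_0-\bar b+\sigma_0\bar g|\le\delta$. Then $\sigma_n\in[\tau_-,\tau]$ for all $n$. Put $d_n:=|x_n-\bar b+\sigma_n\bar g|$.

*Localization.* Apply Lemma 1.2 to $B$ along $\Sigma$ and to $A$ along $\bar a+[1+\tau_-,1+\tau]\bar g$. If $d_n$ is small, the projections at step $n$ exist and are unique, and

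$$|a-\bar a|+|b-\bar b|+|y-\bar g|+|u/\sigma+\bar g|+|e|\le Cd_n.\tag{2.4}$$

Since $x^+=b-\sigma^+(g+e)+\varepsilon$, we also have

$$d_{n+1}\le C\big(|a-\bar a|+|b-\bar b|+|e|\big)+\delta_n.\tag{2.5}$$

*Descent.* Let $d_n\le\rho$, so that $d_{n+1}\le C\rho$. We claim that, for $\rho$ small,

$$D\ge c(|p|^2+|q|^2).\tag{2.6}$$

With $\nu:=u/\sigma$ and $\nu^+:=u^+/\sigma^+$ we have

$$u^+/\beta-u=(1+\sigma)\nu^+-\sigma\nu,\qquad v^+-\beta v=(1+\sigma^+)y^+-\sigma^+y.$$

By (2.4) and the definition of $\kappa_A$ and $\kappa_B$,

$$D\ge|p-q|^2+(2/\tau-k_B-o(1))|p|^2-(k_A+o(1))|q|^2,\tag{2.7}$$

where $o(1)\to0$ as $\rho\to0$. For $k_A<1$, the minimum of $|p-q|^2-k_A|q|^2$ over $q$ is $-k_A|p|^2/(1-k_A)$. So in case (a) the quadratic form in (2.7) is positive definite, which gives (2.6).

In case (b), the last term of (2.1) vanishes. Let $\mathrm{II}$ be the second fundamental form of $B$ at $\bar b$, and let $p_T$ be the projection of $p$ onto the tangent space there. Then $|p-p_T|=o(1)|p|$, and Taylor's formula gives

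$$2\langle\nu^+,p\rangle=\langle\bar g,\mathrm{II}(p_T,p_T)\rangle+o(1)|p|^2.$$

The second-order necessary condition at $(\bar a,\bar b)$ reads $\operatorname{dist}^2(p_T,A-A)+\langle\bar g,\mathrm{II}(p_T,p_T)\rangle\ge0$. As $q\in A-A$, it follows that $|p-q|^2+2\langle\nu^+,p\rangle\ge-o(1)|p|^2$. Therefore

$$D\ge(2/\tau-o(1))|p|^2+2\sigma\langle\nu^+-\nu,p\rangle\ge(2/\tau-2\tau\kappa_B-o(1))|p|^2\ge c|p|^2.$$

Since also $D\ge|p-q|^2-C|p|^2$, we again obtain (2.6).

Eliminating $y^+-y$ from (2.2) gives $(1+\sigma^+)e^+=\sigma^+(e-p+q)+p-\varepsilon$. Because $\sigma^+/(1+\sigma^+)\le\beta_+$, this implies

$$|e^+|^2\le\beta_+|e|^2+C(|p|^2+|q|^2+|\varepsilon|^2).$$

Set $E_n:=|g_n|^2-|\bar g|^2+\mu|e_n|^2$ and $s_n:=|p_n|+|q_n|+|e_n|$. For a small fixed $\mu>0$, Lemma 2.1, (2.6) and Young's inequality yield

$$E_n-E_{n+1}\ge cs_n^2-C_0\delta_n^2.$$

Put $L:=C_0+1$, $r_n:=L\sum_{k\ge n}\delta_k^2$ and $F_n:=E_n+r_n$. By local minimality of $(\bar a,\bar b)$, both $F_n$ and $F_{n+1}$ are positive, and

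$$F_n-F_{n+1}\ge c(s_n+\delta_n)^2.\tag{2.8}$$

*Finite length.* We adapt the usual KL argument [4] to accommodate the errors. Let $\psi:=1/\delta_k$ on $]r_{k+1},r_k]$ and $\psi:=0$ on $]r_0,\infty[$. This function is nonincreasing, with integral at most $L\delta$. Define the nonincreasing function

$$\chi(t):=\varphi'(t/6)+t^{-1/2}+\psi(t/3).$$

The number $F_n$ is the sum of $2(J(a_n,b_n)-\bar J)$, $\mu|e_n|^2$ and $r_n$, so one of these is at least $F_n/3$. In the first case, (1.3) and (2.3) give $\varphi'(F_n/6)|e_n|\ge c$. In the second, $F_n^{-1/2}|e_n|\ge c$. In the third, $\psi(F_n/3)\delta_n\ge1$. In every case $\chi(F_n)(s_n+\delta_n)\ge c$, and (2.8) gives

$$s_n\le C\chi(F_n)(F_n-F_{n+1})\le C\int_{F_{n+1}}^{F_n}\chi(t)\,dt.$$

Hence, if $d_k\le\rho$ for all $k\le n$, then

$$\sum_{k\le n}s_k\le C\big(\varphi(F_0/6)+\sqrt{F_0}+\delta\big).$$

Since $F_0\le C\delta^2$, this bound tends to zero with $\delta$. For small $\delta$, (2.5) then gives $d_{n+1}\le\rho$. Induction proves (i) and $\sum_ns_n<\infty$.

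Consequently $(a_n,b_n)$ converges and $e_n\to0$. By (1.3) and (2.3), the value of $J$ at the limit is $\bar J$. For small $\rho$ the limit is interior to a neighborhood on which $J\ge\bar J$, which proves (ii). Statement (iii) follows from $x_n=b_n-\sigma_n(g_n+e_n)-e_n$ and the continuity of the projections. □

**Remark 2.4.** In [13, Algorithm 2.3] the errors $\epsilon_n$ and $\rho_n$ are attached to the two reflections separately. By Lemma 1.2, such a step is a step of Algorithm 1.3 with $|\varepsilon_n|\le C(|\epsilon_n|+|\rho_n|)$, as long as $d_n$ and $|\epsilon_n|$ are small. The induction above therefore covers that error model as well.

### 2.3. Necessity of the hypotheses

The next construction uses a spiral valley of the kind known for gradient flows [1]. A spiral counterexample for alternating projections appears in [5].

**PROPOSITION 2.5** (failure without the KL inequality). *There are a plane $A$ and a closed $C^\infty$ surface $B$ in $\mathbb R^3$, with $0\in A\cap B$, that have the following property. For every sequence $\{\beta_n\}$ in a compact subinterval of $]0,1[$ and every neighborhood of $0$, some exact RAAR sequence stays in that neighborhood and does not converge.*

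*Proof.* In polar coordinates $(\varrho,\phi)$ on $\mathbb R^2$ let

$$w:=\frac1{\varrho\sin^2(1/\varrho)},\qquad h:=\exp\big(-w-2\cos(w-\phi)\big).$$

Set $h:=0$ on the set $Z$ formed by the origin and the circles $\varrho=1/(j\pi)$, $j\ge1$. On the unit disk, $1/\operatorname{dist}(\cdot,Z)$ and each derivative of $w$ and $\phi$ are bounded by polynomials in $w$. Hence $h$ is $C^\infty$ and all its derivatives vanish on $Z$. Take $A$ and $B$ as in Example 1.4.

Let $\beta_n\in[\beta_-,\beta_+]\subset\,]0,1[$. Fix $\omega$ with $\max\{\beta_+,1/2\}<\omega<1$, and put $M:=1/(1-\beta_+/\omega)$. Choose an open annulus $U$ between consecutive circles of $Z$, so close to the origin that $|\nabla h|\le(1-\omega)/M$ on $U$. We have

$$\partial_\phi\log h=-2\sin(w-\phi),\qquad\partial_\varrho\log h=w'(\varrho)\big(2\sin(w-\phi)-1\big).$$

So the critical points of $h$ in $U$ lie in the compact set $U\cap\{w'=0\}$. Choose $\xi_0\in U$ with $h(\xi_0)$ below the minimum of $h$ on that set, and start at $x_0=(\xi_0,h(\xi_0))$.

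Write $v_n=(0,\nu_n)$. We claim that $\xi_n\in U$ and $0\le\nu_n\le Mh_n$ for all $n$. This holds for $n=0$, since $\nu_0=h_0$. If it holds for $n$, then $|u_{n+1}|\le|x_{n+1}-b_n|$ reads

$$|\xi_{n+1}-\xi_n|^2+(h_{n+1}-h_n+\beta_n\nu_n)^2\le\beta_n^2\nu_n^2.$$

Thus $h_{n+1}\le h_n$ and $|\xi_{n+1}-\xi_n|\le Mh_n$. By the gradient bound, the segment $[\xi_n,\xi_{n+1}]$ cannot reach the boundary of $U$, and $h\ge\omega h_n$ on it. By (1.5), $\nu_{n+1}=2h_{n+1}-h_n+\beta_n\nu_n$. Hence

$$(2\omega-1)h_n\le\nu_{n+1}\le(1+\beta_+M/\omega)h_{n+1}=Mh_{n+1}.$$

This proves the claim. It also confines $\{x_n\}$ to any prescribed neighborhood of $0$, provided $U$ is close enough to the origin.

Suppose that $x_n$ converges, so that $\xi_n\to\xi_*$. If $h(\xi_*)>0$, then $\zeta_{n+1}=h_{n+1}-h_n+\beta_n\nu_n$ is eventually bounded away from zero. Then (1.5) forces $\nabla h(\xi_*)=0$, contrary to the choice of $\xi_0$.

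If $h(\xi_*)=0$, then $w_n:=w(\xi_n)\to\infty$. On $[\xi_n,\xi_{n+1}]$ we have $w\le\log(1/h_n)+C$, and this segment has length at most $Mh_n$. Therefore $w_{n+1}-w_n\to0$. With $\phi_*$ the polar angle of $\xi_*$,

$$\log h_n=-w_n-2\cos(w_n-\phi_*)+o(1).$$

While $w_n-\phi_*$ passes from $2k\pi$ to $(2k+1)\pi$, this quantity increases by $4-\pi+o(1)$. That contradicts $h_{n+1}\le h_n$. □

Here $\overline{B-A}$ is a slab, and so are its localizations to vertical cylinders. The assumption of [13] on difference sets is therefore satisfied. For constant $\beta$, firm nonexpansiveness is the only hypothesis of [13, Theorem 3.12] that fails.

**Example 2.6** (the curvature bounds). Let $\beta_n=\beta$ and $\tau=\beta/(1-\beta)$.

(i) Suppose that $\tau^{-2}<\kappa<\tau^{-1}$. In $\mathbb R^3$ let $A=\mathbb R(\cos\phi,\sin\phi,0)$. Let $B$ be the circle in the plane $x_2=0$ with center $(0,0,1-1/\kappa)$ and radius $1/\kappa$. If $\sin^2\phi>\kappa$, then $\bar a=0$ and $\bar b=(0,0,1)$ form a strict local best approximation pair with $\kappa_B=\kappa$.

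We have $V_\beta=\beta(I-P_A)+(2\beta P_A+(1-2\beta)I)P_B$. At the fixed point $\bar b-\tau\bar g$, the derivative of $P_B$ is $(1-\tau\kappa)^{-1}$ times the projection onto the first axis. So $DV_\beta$ preserves the horizontal plane and has determinant $\beta\cos^2\phi/(1-\tau\kappa)$ there. Since $\tau^2\kappa>1$, this exceeds one when $\sin^2\phi$ is close to $\kappa$. The fixed point is then unstable and Theorem 2.3(i) fails, although the sets are algebraic.

Thus the bound in (b) is sharp. For convex $A$, the bound on $\kappa_B$ in (a) is smaller only by the factor $2\beta_+/(1+\beta_+)$.

(ii) In $\mathbb R^2$, let $B$ be a point at distance one inside a circle $A$ of radius $1/\kappa$, where $(1+\tau)\kappa<1<(1+2\tau)\kappa$. At the fixed point, $DV_\beta$ has the eigenvalue $-\tau\kappa/(1-(1+\tau)\kappa)<-1$. So the constant in the condition $k_A<1$ is also sharp. □

## 3. Analysis for Parameters Tending to One

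### 3.1. Accelerating the iterates

Assumption 2.2 permits $1-\beta$ to be of the order of the square root of the gap. Near an intersection point the gap decreases, and we now exploit this by letting $\beta_n$ tend to one. The algorithm is exact throughout this section.

**ASSUMPTION 3.1** (Łojasiewicz exponent $\theta$). *Both sets satisfy (1.2) at $\bar x\in A\cap B$, and there are $K>0$ and $\theta\in\,]0,1[$ such that*

$$|b-a|^{1+\theta}\le K\,|\partial J|(a,b)\qquad\text{for } a\in A\cap\mathbb B(\bar x,R),\ b\in B\cap\mathbb B(\bar x,R).\tag{3.1}$$

By [6], this holds for some $\theta$ at every common point of two prox-regular subanalytic sets in Euclidean space. Using Lemma 1.2 with $\bar\nu=0$, we decrease $R$ so that both projections are single-valued on $\mathbb B(\bar x,R)$.

Fix $M\ge1$. We consider parameters that satisfy

$$\beta_n\ge\frac1M,\qquad\frac1M\le m_n(1-\beta_n)\le M,\tag{3.2}$$

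where $m_0=1$ and $m_n\le m_{n+1}\le m_n+1$. Take $\sigma_0=1$. Induction gives $m_n/(M+1)\le1+\sigma_n\le2Mm_n$. Also $\sigma_n\ge1/M$ and $\sigma_{n+1}-\sigma_n=1-(1-\beta_n)(1+\sigma_n)$. Hence, with constants depending only on $M$,

$$cm_n\le\sigma_n\le Cm_n,\qquad|\sigma_{n+1}-\sigma_n|\le C.\tag{3.3}$$

**LEMMA 3.2** (accelerated descent). *There are $\mu,\eta\in\,]0,1]$ and $c_0\in\,]0,1/2]$, depending only on $M,r,R,K,\theta$, such that the following holds for $E_n:=|g_n|^2+\mu|e_n|^2$. If $a_n,b_n\in\mathbb B(\bar x,R/2)$ and $m_n^4E_n\le\eta$, then $a_{n+1}$ and $b_{n+1}$ are well defined and*

$$E_n-E_{n+1}\ge c_0\frac{|p_n|^2+|q_n|^2}{m_n}+c_0\min\Big\{\frac{E_n}{m_n},\ m_nE_n^{1+\theta}\Big\}.\tag{3.4}$$

*Proof.* Assume that $m^2(|g|+|e|)\le\eta_1$, where $\eta_1\le1$ is small. The constants below do not depend on $\eta_1$. By (2.2) and (3.3), $|u|,|v|\le C\eta_1/m$. Comparing the new projections with $b$ and $a$ gives

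$$|u^+|\le|v|,\qquad|p|\le2|v|,\qquad|v^+|\le|g|+3|v|,\qquad|q|\le2|g|+6|v|.$$

So all points involved lie in $\mathbb B(\bar x,R)$, and $u,v,u^+,v^+$ have norm at most $C\eta_1/m$.

*Decrease of $g$.* By (2.1), (1.2) and (3.2), for small $\eta_1$,

$$|g|^2-|g^+|^2\ge|p-q|^2+\frac{2|p|^2}{Mm}-\frac{C\eta_1}m(|p|^2+|q|^2)\ge\frac cm(|p|^2+|q|^2).\tag{3.5}$$

*Decrease of $e$.* Put $w:=y^+-y$. By (2.2),

$$\langle e-e^+,e^+\rangle=\langle e-p+\sigma^+w,p\rangle-\sigma^+\langle p-q-w,w\rangle.$$

Therefore

$$|e|^2-|e^+|^2=|e-e^+|^2+2\sigma^+|w|^2+2\langle e-p,p\rangle+2\langle\sigma^+w,q\rangle.$$

Moreover,

$$e-p=\frac\sigma{\sigma^+}u^+-u+\Big(\frac\sigma{\sigma^+}-1\Big)p,\qquad\sigma^+w=\frac{\sigma^+}{1+\sigma^+}v^+-\beta v.$$

By (1.2) and (3.3), the two inner products are thus at least $-C|p|^2/m$ and $-C|q|^2/m$, respectively. Since $e=(e-e^+)+p-\sigma^+w$, we conclude that

$$|e|^2-|e^+|^2\ge\frac cm|e|^2-\frac Cm(|p|^2+|q|^2).$$

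Adding a small multiple $\mu$ of this inequality to (3.5) gives

$$E-E^+\ge\frac cm\big(|p|^2+|q|^2+|e|^2\big).\tag{3.6}$$

*A lower bound for $e$.* We gain a factor $m$ over (2.3) by applying (3.1) at a nearby pair. Suppose that $|e|<t\le|g|$, and let $\Omega$ be the closed ball of radius $2mt$ about $(a,b)$. This radius is at most $2\eta_1\le R/2$. For $(a',b')\in\Omega\cap(A\times B)$,

$$J(a',b')\ge\langle y,b'-a'\rangle-\tfrac12|y|^2=J(a,b)-\tfrac12|e|^2-\frac1\sigma\langle u+e,b'-b\rangle-\langle y,a'-a\rangle.$$

Both $|y|$ and $|u|/\sigma$ are at most $C/m^2$. By (1.2) and (3.3), there is therefore a constant $C_1\ge1$ with $\inf_\Omega J>J(a,b)-C_1t^2$.

If $4C_1|e|^2<|g|^2$, choose $t>|e|$ with $4C_1t^2\le|g|^2$. Apply Lemma 1.1(ii), with $\lambda=mt$, to $J$ plus the indicator function of $\Omega$. We obtain a pair $(a',b')\in A\times B$ interior to $\Omega$ with

$$|\partial J|(a',b')\le2C_1t/m,\qquad|b'-a'|^2\ge|g|^2/2.$$

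Using (3.1) and letting $t\downarrow|e|$ gives $|e|\ge cm|g|^{1+\theta}$, and in this case $E\le2|g|^2$. If instead $4C_1|e|^2\ge|g|^2$, then $|e|^2\ge cE$. In both cases

$$|e|^2\ge c\min\{E,\ m^2E^{1+\theta}\}.$$

Together with (3.6) this proves (3.4). The choice $\eta:=\mu\eta_1^2/2$ guarantees the assumption made at the start. □

**THEOREM 3.3** (exact RAAR with $\beta_n$ allowed to tend to one). *Let Assumption 3.1 hold and let $M\ge1$. There is $\eta_0>0$ with the following property. Let $m_0=1$, $m_n\le m_{n+1}\le m_n+1$ and $T_n:=1+\sum_{k<n}m_k$. Suppose that*

$$m_n^{\max\{2,4\theta\}}\le\eta_0T_n\qquad\text{for all large } n.\tag{3.7}$$

*Then there are $\delta,C>0$ such that, for every $x_0\in\mathbb B(\bar x,\delta)$ and every $\{\beta_n\}$ satisfying (3.2), the exact RAAR sequence is well defined and converges strongly to some $x_*\in A\cap B$, with*

$$|g_n|\le CT_n^{-1/(2\theta)},\qquad|x_n-x_*|\le CT_n^{-(1-\theta)/(2\theta)}.$$

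*Proof.* Put $\eta_0:=c_0\theta\eta^\theta$ and $\bar E_n:=(c_0\theta T_n)^{-1/\theta}$. By (3.7), there is $n_0$ such that $m_n^2\bar E_n^\theta\le1$ and $m_n^4\bar E_n\le\eta$ for $n\ge n_0$. Since $E_0\le C\delta^2$, we may assume that $E_0\le\bar E_{n_0}$ and $a_0,b_0\in\mathbb B(\bar x,R/4)$. We prove by induction that

$$E_n\le\min\{E_0,\bar E_n\},\qquad a_n,b_n\in\mathbb B(\bar x,R/2).\tag{3.8}$$

Suppose that (3.8) holds up to $n$. Then $m_k^4E_k\le\eta$ for all $k\le n$, so (3.4) holds for these $k$. If $n<n_0$, then $E_{n+1}\le E_0\le\bar E_{n+1}$. If $n\ge n_0$, we use that $E\mapsto E-c_0\min\{E/m_n,m_nE^{1+\theta}\}$ is nondecreasing, which holds because $c_0\le1/2$. This gives

$$E_{n+1}\le\bar E_n\Big(1-\frac{m_n}{\theta T_n}\Big)\le\bar E_n\Big(1+\frac{m_n}{T_n}\Big)^{-1/\theta}=\bar E_{n+1}.$$

Next let $I_j:=\{k\le n: 2^j\le T_k<2^{j+1}\}$. Since $m_k\le T_k$, we have $\sum_{k\in I_j}m_k\le2^{j+2}$. By (3.4) and the Cauchy–Schwarz inequality,

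$$\sum_{k\in I_j}(|p_k|+|q_k|)\le C\,2^{j/2}\min\{E_0,\ 2^{-j/\theta}\}^{1/2}.\tag{3.9}$$

As $\theta<1$, the sum of the right-hand sides over $j\ge0$ is finite and tends to zero with $E_0$. For small $\delta$ it is at most $R/4$. This completes the induction.

The bound on $g_n$ follows from (3.8). By (3.9), $a_n$ and $b_n$ converge to a common point $x_*$, and $|b_n-x_*|\le CT_n^{1/2-1/(2\theta)}$. Finally, since $m_n^2\le CT_n$,

$$|x_n-b_n|\le Cm_n\sqrt{E_n}\le CT_n^{1/2-1/(2\theta)}.\qquad\square$$

**COROLLARY 3.4** (three relaxation rules). *Under Assumption 3.1, for $x_0$ sufficiently near $\bar x$, the exact algorithm satisfies $|g_n|=O(n^{-\alpha})$ and $|x_n-x_*|=O(n^{-(1-\theta)\alpha})$ in each of the following cases:*

(i) *$\{\beta_n\}$ lies in a compact subinterval of $]0,1[$, and $\alpha=1/(2\theta)$;*

(ii) *$\beta_n=1-\frac12(n+1)^{-1/3}$, and $\alpha=2/(3\theta)$;*

(iii) *$\beta_n=1-\frac12(1+\epsilon n)^{-\gamma}$ with $\gamma=1/\max\{1,4\theta-1\}$ and $\epsilon>0$ small enough, and $\alpha=\alpha(\theta)$ is given by (1.1).*

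*Proof.* Take $m_n=1$, $m_n=(n+1)^{1/3}$ and $m_n=(1+\epsilon n)^\gamma$, respectively. Then $T_n$ is of order $n$, $n^{4/3}$ and $n^{1+\gamma}$. The ratio $m_n^{\max\{2,4\theta\}}/T_n$ tends to zero in the first two cases, and to $(1+\gamma)\epsilon$ in the third. □

Rule (ii) uses no information about the sets, and it improves on (i) for every $\theta$.

### 3.2. Optimality of the rates

The next result covers every relaxation rule, including rules that depend on the iterates or on the sets. Its proof uses Chebyshev polynomials, as do the classical lower bounds for linear equations [15]. Here they show that fast progress in one coordinate would force growth in other coordinates that no choice of parameters can damp.

**THEOREM 3.5** (lower bounds). *Let $\theta\in\,]0,1[$.*

(i) *There are a closed subspace $A$ and a compact set $B$ in $\ell^2$, with $A\cap B=\{0\}$, that satisfy Assumption 3.1 with exponent $\theta$ and have the following property. There are starting points arbitrarily near $0$ such that, for every sequence $\{\beta_n\}\subset[0,1]$, the exact algorithm satisfies*

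$$|g_n|\ge cn^{-\alpha(\theta)},\qquad|x_n|\ge cn^{-(1-\theta)\alpha(\theta)}\qquad\text{for all large } n.$$

(ii) *For sequences with $\sup_n\beta_n<1$, the same statement holds with $1/(2\theta)$ in place of $\alpha(\theta)$, and with $c$ depending on $\sup_n\beta_n$.*

*Proof.* The sets are products of finite-dimensional blocks.

*One block.* For a large integer $j$ put $\ell:=2^{-j}$, $\lambda:=\ell^\theta$ and $\rho:=\ell^{1-\theta}$. In case (i) with $\theta>1/2$, let $d:=\lfloor\ell^{1/2-2\theta}/48\rfloor$. In all other cases let $d:=0$. If $d>0$, let $t_1,\dots,t_d$ be the extremal points of the Chebyshev polynomial of degree $d-1$, transferred to $[4\ell,1/2]$. Set $\Theta:=\operatorname{diag}(\vartheta_i)$, where $\vartheta_i^2:=t_i/(1-t_i)\in[4\ell,1]$. For $\xi=(s,w)\in\mathbb R\times\mathbb R^d$ define

$$h(\xi):=\big(\lambda s-\tfrac12|w|^2,\ \Theta w\big),\qquad A_j:=\mathbb R^{1+d}\times\{0\},\qquad B_j:=\{(\xi,h(\xi)):|\xi|\le2\rho\}.$$

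On the ball $|\xi|\le2\rho$ we have $\|Dh\|\le\sqrt3$ and $|h|\le4\rho$.

Let $A$ and $B$ be the products of the $A_j$ and of the $B_j$ in the Hilbert direct sum over $j\ge j_0$, with $j_0$ large. Then $B$ is compact and $A\cap B=\{0\}$. The projections, and hence the algorithm, act block by block.

*Prox-regularity.* For $b=(\xi,h(\xi))$ and $b'=(\xi',h(\xi'))$ in $B_j$, the vector $(\xi'-\xi,Dh(\xi)(\xi'-\xi))$ is tangent to $B_j$ at $b$. It differs from $b'-b$ by a vector of norm $\frac12|w'-w|^2$. So $B_j$ satisfies (1.2) with $r=1$. Summing over the blocks shows that $B$ does too.

*The Łojasiewicz inequality.* In block $j$ put $H_j:=|h(\xi)|$ and $S_j:=\operatorname{dist}(-(0,h(\xi)),N_{B_j}(b))$. If $\xi''$ is $(0,w)$ or $(s,0)$, then $-(\xi'',Dh(\xi)\xi'')$ is tangent to $B_j$ at $b$. Hence

$$2S_j|\xi''|\ge\langle h(\xi),Dh(\xi)\xi''\rangle.$$

Let $G:=(|w|^4+|\Theta w|^2)^{1/2}$. Since $\lambda|s|\le2\ell\le\vartheta_i^2/2$, the two choices of $\xi''$ give

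$$2S_j|w|\ge G^2/2,\qquad2S_j\ge\lambda(\lambda|s|-G/2).$$

We also have $H_j\le\lambda|s|+G$ and $|w|\le\min\{G^{1/2},G/(2\sqrt\ell)\}$. If $G\le\lambda|s|$, then $H_j\le4\ell$ and we use the second inequality. Otherwise $d>0$, so $\sqrt\ell\ge\lambda$, and we use the first. This yields

$$S_j\ge c\ell^\theta H_j\ \text{ always},\qquad S_j\ge cH_j^{3/2}\ \text{ if } H_j>4\ell.\tag{3.10}$$

Let $H^2:=\sum_jH_j^2$. Call $j$ *good* if $2^{-j}\ge H/16$, or if both $H_j>4\cdot2^{-j}$ and $H_j\ge H^{2\theta}$. By (3.10), good indices satisfy $S_j\ge cH^\theta H_j$. The other indices are of two kinds.

- Those with $H_j\le4\cdot2^{-j}<H/4$ contribute at most $H^2/12$ to $H^2$.
- The rest occur only if $d>0$, and so only if $\theta>1/2$. They satisfy $H_j\le\min\{H^{2\theta},4\cdot2^{-j(1-\theta)}\}$, whence $H_j^2\le H^2(4\cdot2^{-j(1-\theta)})^{2-1/\theta}$. For large $j_0$ they contribute at most $H^2/4$.

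Thus $S:=(\sum_jS_j^2)^{1/2}\ge cH^{1+\theta}$. For $a\in A$ and $b\in B$, put $\Delta:=|P_Ab-a|$. Then $|b-a|^2=\Delta^2+H^2$ and

$$|\partial J|(a,b)\ge\max\{\Delta,S-\Delta\}\ge(\Delta+S)/3.$$

This proves (3.1) near the origin.

*A bound on the iterates.* Fix any $j_1\ge j_0$. Start the blocks $j<j_1$ at zero, and start each block $j\ge j_1$ at

$$x_0=(\xi_{-1},0),\qquad\xi_{-1}=\big(\rho,\ \rho d^{-1/2}(1,\dots,1)\big),$$

where the second entry of $\xi_{-1}$ is absent if $d=0$. The resulting starting point tends to zero as $j_1\to\infty$.

Consider one block $j\ge j_1$, at first with the whole graph of $h$ in place of $B_j$. Let $W:=\operatorname{diag}(2,1,\dots,1)$ and $|\xi|_W^2:=\langle W\xi,\xi\rangle$. Then $Dh(\xi)W\xi=Wh(\xi)$, so (1.5) gives $|\xi_{n-1}|_W^2\ge|\xi_n|_W^2+2\langle Wh_n,\zeta_n\rangle$. Using $z_n=h_n-\zeta_n$ and then the last equation of (1.5), we obtain

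$$|\xi_{n-1}|_W^2+|z_n|_W^2\ \ge\ |\xi_n|_W^2+|h_n|_W^2+|\zeta_n|_W^2\ \ge\ |\xi_n|_W^2+|z_{n+1}|_W^2.$$

Hence $|\xi_n|,|\zeta_n|\le\sqrt3\rho<2\rho$ for all $n$. So every projection onto the whole graph lies in $B_j$, and (1.5) also describes the iteration for $B_j$.

Let $\omega_n$ be the first coordinate of $\zeta_n$, and put $\Lambda:=\sum_{n=0}^N\omega_n$. Then $s_N=\rho-\lambda\Lambda$. We claim that

$$\Lambda\le\tfrac12\ell^{1-2\theta}\quad\Longrightarrow\quad|x_{N+1}|\ge\rho/2\ \text{ and }\ |g_N|\ge\ell/4.\tag{3.11}$$

Indeed, the hypothesis gives $s_N\ge\rho/2$, and $|g_N|\ge|h(\xi_N)|$. If $|w_N|^2\le\ell/2$, the first coordinate of $h(\xi_N)$ is at least $\ell/4$. Otherwise $|\Theta w_N|\ge\ell$.

*The cases with $d=0$.* Since $|\omega_n|\le2\rho$, the hypothesis of (3.11) holds if $4(N+1)\le\ell^{-\theta}$. For large $N$, the first block satisfying this condition has $\ell\ge cN^{-1/\theta}$. This proves (i) for $\theta\le1/2$.

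If $\beta_n\le\beta_+<1$, then $|h_n|\le2\ell$ and $z_{n+1}=\beta_nz_n+(1-2\beta_n)h_n$ give $|\omega_n|\le4\ell/(1-\beta_+)$. So (3.11) applies if $8(N+1)\le(1-\beta_+)\ell^{-2\theta}$. Choosing the first such block proves (ii).

*Case (i) with $\theta>1/2$.* Let $N+2\le d$. We may assume that $\Lambda\ge0$. Fix $i$ and write $t=t_i$. Let $w_n$ now denote the $i$th coordinate of $w$ at step $n$, and let $\tilde z_n$ be $(1-t)\vartheta_i$ times the corresponding coordinate of $z_n$. Then (1.5) becomes

$$\big(1-(1-t)\omega_n\big)w_n=(1-t)w_{n-1}+\tilde z_n,\qquad\tilde z_{n+1}=\beta_n\tilde z_n+(1-2\beta_n)t\,w_n.$$

Define polynomials in $t$, independent of $i$, by $Q_{-1}=1$, $Z_0=0$ and

$$Q_n=(1-t)Q_{n-1}+Z_n,\qquad Z_{n+1}=\beta_n\big(1-(1-t)\omega_n\big)Z_n+(1-2\beta_n)tQ_n.$$

By induction, $\deg Q_N\le N+1\le d-1$, $Q_N(0)=1$, and

$$Q_N(t_i)=\frac{w_N}{w_{-1}}\prod_{n=0}^N\big(1-(1-t_i)\omega_n\big).$$

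The factors in the product are positive, $1-t_i\ge1/2$, and $|w_N/w_{-1}|\le2\sqrt d$. Hence $|Q_N(t_i)|\le2\sqrt d\,e^{-\Lambda/2}$ for every $i$.

The Lagrange basis polynomials for the nodes $t_i$ alternate in sign at $0$. The sum of their absolute values there is thus the absolute value at $0$ of the transferred Chebyshev polynomial. Interpolation gives, for small $\ell$,

$$1=Q_N(0)\le2\sqrt d\,e^{-\Lambda/2}\Big(\frac{1+\sqrt{8\ell}}{1-\sqrt{8\ell}}\Big)^{d-1}\le2\sqrt d\,e^{-\Lambda/2+6d\sqrt\ell}.$$

Therefore $\Lambda\le12d\sqrt\ell+\log(4d)\le\frac12\ell^{1-2\theta}$ for large $j$, because $\theta>1/2$. For large $N$, the first block with $d\ge N+2$ has $\ell\ge cN^{-2/(4\theta-1)}$. Now (3.11) completes the proof. □

## 4. Conclusion and Open Problems

Prox-regularity alone does not ensure local convergence of RAAR. With a KL inequality and Assumption 2.2, the shadows converge strongly without convexity, firm nonexpansiveness, transversality, or convergence of the relaxation parameters. At intersection points satisfying Assumption 3.1, letting the parameters tend to one improves the worst-case rate, and the exponent (1.1) is the best that any choice of parameters in $[0,1]$ can guarantee.

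Several questions remain open. The optimal schedule in Corollary 3.4 uses $\theta$ and a small constant that depends on the sets, and it would be useful to attain the same rate adaptively. We do not know whether convergence persists for $1-\beta_n\asymp n^{-\gamma}$ with $1/(4\theta-1)<\gamma<1$, although Theorem 3.5 shows that such schedules cannot improve the worst-case rate. We have not determined the exact curvature threshold for general prox-regular sets. Finally, our estimates rely on the quadratic bound (1.2), so they do not settle the extension to super-regular sets suggested in [13].
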